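# Average Linkage Builds Expanders: Recovery Guarantees for Kernel Clustering of Overlapping Non-parametric Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel clustering is meant for clusters of complicated shape that may overlap, yet the known recovery guarantees for kernel linkage under non-parametric mixtures exclude both features. We show that ordinary average linkage handles both. Suppose that, after deleting a small mass $\varepsilon$, every split of a component has larger average kernel value than any pair of points from different components. Then the dendrogram contains the true clusters up to an error linear in $\varepsilon$, and one reassignment step labels every undeleted point correctly. The sample size does not depend on the dimension, and the guarantee survives adversarial outliers. No algorithm can relax the threshold in this condition or improve the error by more than a factor of two. Kernel k-means, k-center, farthest-first k-means, single linkage and complete linkage all fail under the same condition. The proof rests on a deterministic theorem: for any bounded similarity, every cluster formed by average linkage is a vertex expander, with a constant that does not depend on its size.

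## 1 INTRODUCTION

Kernel methods are used for clustering because they can follow groups that are curved, elongated or nested. To test whether they find the right groups, one can draw the data from a mixture with unrestricted components and compare the output with the hidden labels. Such mixtures are not identifiable without further assumptions (Aragam et al., 2020). A recovery guarantee therefore describes the *inductive bias* of an algorithm, the class of mixtures that it resolves correctly.

Vankadara et al. (2021) study this question for kernel k-means, k-center, farthest-first k-means and linkage. The last three succeed if the distances between the embedded components exceed four times their radius in feature space. The authors show that the constant four is tight for two of these algorithms, conclude that strong separation is needed, and call for a better understanding of the inductive bias. For the Gaussian kernel, their condition makes every distance within a component smaller than every distance between components. It therefore rules out concentric rings, and it rules out any overlap.

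Overlap has so far been handled by other algorithms. Spectral clustering recovers most labels if the overlap is small compared with a measure of indivisibility (Schiebinger et al., 2015; García Trillos et al., 2021). Density-based and path-based methods tolerate noise of low density (Chaudhuri et al., 2014; Little et al., 2020; Klutchnikoff et al., 2022), which does not include a light but dense bridge between clusters.

The classical linkage rules are regarded as fragile (Hennig, 2008; Ackerman et al., 2013). Balcan et al. (2008) prove that average linkage succeeds under a stability condition without exceptional points, and they turn to a different algorithm when such points are present. Balcan et al. (2014) design a new linkage rule for the same reason. Other analyses of average linkage bound objective values, diameters or average distances (Cohen-Addad et al., 2019; Laber and Batista, 2024).

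The difficulty is that merges cannot be undone. A few points between two components create a mixed cluster early on, and this cluster can then attract points from both sides. We prove that under average linkage such a seed grows only by a bounded factor, however large the sample is.

### 1.1 Contributions

**Non-parametric kernel clustering.** To our knowledge, we give the first recovery guarantee for the unmodified average linkage dendrogram that allows general shapes, overlap and adversarial points.

1. We give a **sufficient condition** under which kernel average linkage recovers the planted partition outside the overlap. It covers the mixtures of Vankadara et al. (2021), and also arbitrary disjoint connected shapes observed with small noise.
2. We prove an **impossibility result** under the same condition for each of the other five algorithms considered in that paper.
3. We prove **necessary conditions for all algorithms**. Our threshold is the point at which identifiability is lost, and our error is minimax optimal within a factor of two.

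**Structure of average linkage.**

4. We show that **every cluster of average linkage is a vertex expander**. This is our main technical result. It needs no model for the data, no positive definiteness and no triangle inequality.

**Estimation of mixture models.**

5. We deduce guarantees for estimating the mixing measure and the Bayes partition.

## 2 FORMAL SETTING AND BACKGROUND

A **mixing measure** $\Lambda=\sum_{k=1}^K\lambda_k\delta_{\gamma_k}$ consists of $K\ge2$ Borel probability measures $\gamma_k$ on $\mathbb R^d$ with positive weights summing to one. We observe $n$ independent points from the mixture $\Gamma=\sum_k\lambda_k\gamma_k$. Repeated points count as different elements of the sample.

**Planted partition.** The planted label of a point is the index of the component that generated it. The *error* of a clustering is the fraction of sample points with a wrong label, minimized over permutations of the labels.

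**Background on kernels.** Throughout, $g$ is a continuous positive definite kernel with $0\le g\le1$ and $g(x,x)=1$. The main example is the Gaussian kernel $g_\zeta(x,y)=\exp(-\|x-y\|^2/\zeta)$. We write $\Phi$ for the feature map, $\mu_\gamma=\int\Phi\,d\gamma$ for the mean embedding, and $\rho(\gamma,\gamma')=\|\mu_\gamma-\mu_{\gamma'}\|$ for the maximum mean discrepancy.

**Average linkage** (Sokal and Michener, 1958). Let $s\le1$ be a symmetric real similarity on a finite set $X$. For disjoint non-empty sets, put

$$w(A,A')=\sum_{x\in A,\,y\in A'}s(x,y),\qquad s(A,A')=\frac{w(A,A')}{|A||A'|}.$$

Start from the partition $\mathcal P_0$ into singletons. Step $j$ obtains $\mathcal P_j$ by merging two clusters of $\mathcal P_{j-1}$ with the largest value of $s(A,A')$. This value $t_j$ is the *level* of the step. Ties may be broken in any way. Since similarities to a merged cluster are averages of earlier ones, $1\ge t_1\ge t_2\ge\cdots$.

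A *node* of the dendrogram is a member of some $\mathcal P_j$. We write $\mathcal P(t)$ for the partition obtained after all steps of level at least $t$. Kernel average linkage is the case $s=g$.

## 3 RECOVERY GUARANTEES FOR KERNEL AVERAGE LINKAGE

**Identifiability.** A mixture is ambiguous when one of its components is itself a mixture of two dissimilar parts. The following quantity measures this. It is a variant of the indivisibility parameter of Schiebinger et al. (2015).

**Definition 3.1 (Indivisibility).** For a probability measure $\gamma$, let

$$\operatorname{ind}(\gamma)=\inf\big\{\langle\mu_{\gamma'},\mu_{\gamma''}\rangle:\ \gamma=p\gamma'+(1-p)\gamma'',\ 0<p<1\big\},$$

where $\gamma',\gamma''$ are probability measures. For a finite set $V$, let $\operatorname{ind}(V)$ be the minimum of $s(S,V\setminus S)$ over non-empty proper subsets $S$, or $1$ if $|V|=1$.

**Definition 3.2 (Mixtures with cores).** The class $\mathfrak L(\varphi,\eta,\varepsilon,\lambda)$ consists of the mixing measures for which there are Borel sets $S_1,\dots,S_K$, called *cores*, such that:

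- $\lambda_k\gamma_k(S_k)\ge\lambda>0$ and $\operatorname{ind}(\gamma_k(\cdot\mid S_k))\ge\varphi$ for every $k$;
- $g\le\eta$ on $S_k\times S_l$ for $k\ne l$;
- $\sum_k\lambda_k\gamma_k(S_k^c)\le\varepsilon$.

Nothing is assumed about the mass outside the cores. It may form heavy tails or dense bridges, or lie inside another core.

**Algorithm.** The procedure AVG takes $K$ and a minimum cluster size $b$.

1. Run kernel average linkage.
2. In the last partition with at least $K$ clusters of size at least $b$, call these clusters $\hat A_1,\dots,\hat A_K$.
3. Give each point $x$ a label $k$ that maximizes $|\hat A_k|^{-1}\sum_{y\in\hat A_k}g(x,y)$.

If step 2 finds no partition, the output is arbitrary. The procedure does not use $\varphi$, $\eta$ or $\varepsilon$. Cutting by cluster size is a familiar device (see Klutchnikoff et al., 2022), and step 3 resembles the reassignment step of Vankadara et al. (2021).

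**Main results.** We begin with the other five algorithms, as defined by Vankadara et al. (2021). The k-means example below adapts their Theorem 1.

**Theorem 1 (Impossibility for the other algorithms).** *Fix a Gaussian kernel on $\mathbb R$ and let $K=2$. Consider any one of kernel k-means, k-center, farthest-first k-means, single linkage and complete linkage. There are $\eta<\varphi$ and $\lambda>0$ such that, for every $\varepsilon>0$, the algorithm has error at least $1/8$ on some $\Lambda\in\mathfrak L(\varphi,\eta,\varepsilon,\lambda)$, with probability tending to one. For the two linkage rules, every node differs from the first planted cluster in at least $n/8$ points.*

Average linkage succeeds whenever $\varphi>\eta$ and the overlap is small.

**Theorem 2 (Sufficient conditions for recovery by AVG).** *There are absolute constants $c,C>0$ with the following property. Let $0\le\eta<\varphi\le1$ and $0<\delta<1$, and put $\Delta=\varphi-\eta$ and $a=c\lambda\Delta^8$. Suppose that*

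$$\Lambda\in\mathfrak L(\varphi,\eta,\varepsilon,\lambda),\qquad\varepsilon\le a,\qquad n\ge\frac3a\log\frac{6K}{\delta}.$$

*Let an adversary inspect the sample and add at most $an$ points. Let $V_k$ be the set of sample points that have planted label $k$ and lie in $S_k$. Let $N$ be the number of all other points, including the added ones. With probability at least $1-\delta$:*

*(a) the dendrogram has disjoint nodes $A_1,\dots,A_K$ such that at most $CN/\Delta^7$ points lie outside $\bigcup_k(A_k\cap V_k)$;*

*(b) AVG with $b=\lambda n/4$ labels every point of $\bigcup_kV_k$ correctly, up to a permutation.*

In particular, the error is at most $\varepsilon+O_P(n^{-1/2})$. If $\varepsilon=0$ and no points are added, (a) says that the usual cut at $K$ clusters is exact. The deterministic part of that special case is due to Balcan et al. (2008).

**Theorem 3 (Necessary conditions for every algorithm).** *Fix a Gaussian kernel and let $K=2$.*

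*(a) If $0<\varphi\le\eta<1$, then $\mathfrak L(\varphi,\eta,0,1/3)$ is not identifiable. Every algorithm has worst-case expected error at least $1/6-o(1)$ on it.*

*(b) If $0<\eta<\varphi\le1$ and $0<\varepsilon\le1/3$, every algorithm has worst-case expected error at least $\varepsilon/2-o(1)$ on $\mathfrak L(\varphi,\eta,\varepsilon,1/3)$.*

**Which mixtures are covered.** Let $R$ be the supremum of $\|\Phi(x)-\mu_{\gamma_k}\|$ over $k$ and $x\in\operatorname{supp}\gamma_k$. As $n\to\infty$, the condition of Vankadara et al. (2021) gives $\min_{k\ne l}\rho(\gamma_k,\gamma_l)>4R$. Feature distances are then at most $2R$ within components, and they exceed $2R$ by a fixed amount between components. Since $g(x,y)=1-\frac12\|\Phi(x)-\Phi(y)\|^2$, such mixtures satisfy Definition 3.2 with $\varphi>\eta$ and $\varepsilon=0$. Our class also contains clusters of every connected shape.

**Proposition 1 (Arbitrary shapes with noise).** *Let $\nu_1,\dots,\nu_K$ have compact connected supports at pairwise distance at least $D>0$, and let $0\le r<D/4$. For every sufficiently small $\zeta$ there are $\eta<\varphi$ such that the following holds for $g_\zeta$. If each $\gamma_k$ is the law of $Y+Z$, where $Y\sim\nu_k$ and $\mathbb P(\|Z\|>r\mid Y)\le\varepsilon\le1/2$, then $\Lambda\in\mathfrak L(\varphi,\eta,\varepsilon,\min_k\lambda_k/2)$.*

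The noise may depend on $k$ and $Y$, and it need not have moments. The bandwidth stays fixed as $n$ grows. All proofs are in the appendices.

## 4 AVERAGE LINKAGE CLUSTERS ARE EXPANDERS

Join two points when their similarity exceeds $\eta$. A single linkage cluster formed above level $\eta$ is connected in this graph, but deleting one point may cut it in half. For average linkage one has to delete a fixed fraction of the cluster.

**Theorem 4 (Expansion).** *Let $s\le1$ be any symmetric similarity on a finite set. Let $\eta<t\le1$ and $\tau=(t-\eta)/(1-\eta)$. Suppose that $A\in\mathcal P(t)$ is the disjoint union of $V_1$, $V_2$ and $O$, and that $s\le\eta$ on $V_1\times V_2$. Then*

$$|O|\ \ge\ \tfrac23\,\tau^6\,\min\{|A\setminus V_1|,\ |A\setminus V_2|\}.\tag{1}$$

*In particular, every $S\subset A$ with $|S|\le|A|/2$ has at least $\frac23\tau^6|S|$ neighbors in $A\setminus S$.*

The last statement follows by taking $V_1=S$ and letting $O$ be its set of neighbors in $A\setminus S$. The theorem also covers average linkage on distances: take $s=1-\text{distance}$. A cluster of height $h$ is then an expander in the graph of distances below any $r>h$, with $\tau=1-h/r$.

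The proof tracks, for each current cluster and each label, the cost of covering its points of other labels by earlier nodes. The greedy rule bounds how strongly these nodes can attract anything else. As a result, a cluster that is cheap to cover for one label cannot merge with a cluster that leans towards the other. This restriction makes a potential function monotone along the whole run.

Theorem 4 gives a bound for *every* mixture. For $0\le\eta<1$, define the overlap

$$\omega(\eta)=\inf\Big\{\sum_k\lambda_k\gamma_k(S_k^c):\ S_k\text{ Borel},\ g\le\eta\text{ on }S_k\times S_l\text{ for }k\ne l\Big\}.$$

For the Gaussian kernel, this is the least mass that must be deleted to leave the components at distance $\sqrt{\zeta\log(1/\eta)}$. The same quantity appears as a robust Bayes risk in classification (Bhagoji et al., 2019).

**Corollary 1 (Purity without assumptions).** *For any $\Lambda$, any $n$ and $0\le\eta<t\le1$, give each cluster of $\mathcal P(t)$ its most frequent planted label. The expected fraction of mislabeled points is at most $\frac92\,\omega(\eta)/(t-\eta)^6$.*

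A star graph shows that the exponent in (1) must be at least one. Repeated merges of mixed clusters do more damage than that.

**Proposition 2 (The exponent is at least two).** *If Theorem 4 holds with $\frac23\tau^6$ replaced by $c\tau^p$ for constants $c>0$ and $p$, then $p\ge2$.*

## 5 CONSISTENCY OF ESTIMATING MIXTURE MODELS

**Estimation procedure.** We use the estimator of Vankadara et al. (2021) with the partition returned by AVG. Thus $\hat\lambda_k$ is the relative size of the $k$th cluster, and $\hat\gamma_k$ is its Gaussian kernel density estimate with any bandwidth $\beta_n\to0$.

**Corollary 2 (Estimation and the Bayes partition).** *Let $g$ be Gaussian, let $\Lambda$ and $b$ be as in Theorem 2, and suppose that no points are added. Up to a permutation,*

$$|\hat\lambda_k-\lambda_k|\le\varepsilon+o_P(1),\qquad\rho(\hat\gamma_k,\gamma_k)\le\sqrt2\,\varepsilon/\lambda_k+o_P(1).$$

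*Moreover, AVG disagrees with the Bayes classifier on at most a fraction $2\varepsilon+o_P(1)$ of the sample.*

In the terminology of that paper, $\mathfrak L(\varphi,\eta,0,\lambda)$ is therefore statistically identifiable whenever $\varphi>\eta$.

## 6 DISCUSSION AND FUTURE WORK

Kernel linkage does not need components that are far apart relative to their radii. It is enough that they are hard to split and overlap little, provided that one uses average linkage. This is also the only one of the three linkage rules that the Gaussian kernel affects, since single and complete linkage depend only on the order of the distances.

**Earlier negative results.** The constant four of Vankadara et al. (2021) remains optimal among conditions that use only their distance-to-radius ratio. In the counterexample of Balcan et al. (2014), every point has a very similar partner in another cluster, so half of the data must be deleted to separate the clusters. Their example shows that, for general similarities, our notion of overlap cannot be replaced by the average similarity between clusters.

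**Limitations.** The threshold $\varphi>\eta$ and the order $\varepsilon$ of the error are optimal for the class as a whole. Average linkage may still succeed on individual mixtures outside it. We have not optimized the tolerated overlap $c\lambda\Delta^8$, which is very small for intricate shapes. The best exponent in (1) lies between two and six, and we leave its value open.

## A Expansion of average linkage clusters

### A.1 Proof of Theorem 4

Replacing $s$ by $(s-\eta)/(1-\eta)$ does not change the run, so we may assume that $\eta=0$ and $t=\tau$. Write $A^*$ for the cluster in the theorem.

Lower a parameter $u$ from $1$ to $t$. Perform the merges inside $A^*$ in their original order, each when $u$ equals its level. Attach to every current cluster $A\subseteq A^*$ two numbers $M_1(A),M_2(A)\in[0,1]$, by three rules.

- *Start.* At $u=1$, set $M_i(\{x\})=0$ if $x\in V_i$, and $M_i(\{x\})=1$ otherwise.
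- *Merging.* Set $M_i(A\cup A')=\big(|A|M_i(A)+|A'|M_i(A')\big)/(|A|+|A'|)$.
- *Lowering.* When $u$ decreases to $u'$, replace $M_i$ by $\min\{1,M_iu^2/u'^2\}$.

We say that a node $N$ *ends* at the step in which it is merged into a larger node. Let $\ell(N)$ be the level of that step. An *$i$-cover* of a current cluster $A$ is a family of disjoint nodes, each properly contained in $A$, whose union contains $A\setminus V_i$. Its *price function* $\xi$ on $A$ equals $\ell(N)/u$ on each node $N$ of the cover and $0$ elsewhere. These nodes have already ended, so $\xi\ge1$ on covered points.

**Claim 1.** *If $M_i(A)<1$, then $A$ has an $i$-cover for which the mean of $\xi^2$ over $A$ equals $M_i(A)$.*

*Proof.* At the start, use the empty cover. If $M_i<1$ after lowering, then $M_i<1$ before, and $M_i$ and $\xi^2$ are multiplied by the same factor. At a merge, keep the cover of each child with $M_i<1$. A child with $M_i=1$ is itself put into the cover. It ends at level $u$, so $\xi=1$ on it. ∎

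It follows, also when $M_i(A)=1$, that

$$|A\setminus V_i|\le|A|\,M_i(A).\tag{2}$$

**Claim 2.** *If $A$ is merged with $A'$ and $M_1(A)\le1/2$ at that moment, then $M_2(A')=1$. The same holds with the labels exchanged.*

*Proof.* Suppose that $M_2(A')<1$. Claim 1 gives a 1-cover $\mathcal N$ of $A$ and a 2-cover $\mathcal N'$ of $A'$, with price functions $\xi$ and $\xi'$. A node of $\mathcal N$ and a node of $\mathcal N'$ end at different steps, because one step takes place inside $A$ and the other inside $A'$.

For $N\in\mathcal N$, let $A'_N$ be the set obtained from $A'$ by removing the nodes of $\mathcal N'$ that end later than $N$. If $N$ ends at step $j$, then $N\in\mathcal P_{j-1}$. The set $A'$ and all the removed nodes are unions of clusters of $\mathcal P_{j-1}$, and hence so is $A'_N$. The greedy choice at step $j$ therefore gives

$$w(N,A'_N)\le\ell(N)\,|N|\,|A'_N|.$$

For $N'\in\mathcal N'$, define $A_{N'}\subseteq A$ symmetrically. Then $w(A_{N'},N')\le\ell(N')|A_{N'}||N'|$.

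The rectangles $N\times A'_N$ and $A_{N'}\times N'$ partition the pairs of $A\times A'$ that have at least one covered point. Indeed, a pair with two covered points belongs to the rectangle of the node that ends later, and to no other. That node has the lower level. Pairs with no covered point lie in $V_1\times V_2$ and have similarity at most $0$.

Summing these bounds charges each pair $(x,y)$ at most $u\,\xi'(y)$ if $y$ is covered, and at most $u\,\xi(x)$ if it is not. Let $q$ be the uncovered fraction of $A'$, and denote means by bars. Since $s(A,A')=u$, we obtain

$$1\le\overline{\xi'}+q\,\overline\xi.$$

Now $\xi\le\xi^2$, so $\overline\xi\le M_1(A)\le1/2$. Also $2\xi'\le\xi'^2+1$ on covered points, so $\overline{\xi'}\le(M_2(A')+1-q)/2$. Hence $1\le(M_2(A')+1)/2<1$, a contradiction. ∎

**Claim 3.** *At all times, every current cluster satisfies $\max\{M_1,M_2\}=1$ or $M_1+M_2\ge3/2$.*

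*Proof.* This holds at the start. Lowering preserves it, because the $M_i$ do not decrease. If both children of a merge have $M_1+M_2\ge3/2$, so does their union. Otherwise one child $A$ has, say, $M_2(A)=1$ and $M_1(A)<1/2$. By Claim 2 the other child also has $M_2=1$, and so the union has $M_2=1$. ∎

Define the potential

$$\Psi=\sum_{A\text{ current}}|A|\,u^6\,\big(M_1(A)+M_2(A)-1\big).$$

At the start $\Psi=|O|$, and merges leave $\Psi$ unchanged. Between merges, each cluster has $M_i=\min\{1,R_i/u^2\}$ for constants $R_i\ge0$. Its contribution per point is continuous in $u$ and has one of three forms:

- $u^6$, if $M_1=M_2=1$;
- $R_iu^4$, if only $M_i$ is below $1$;
- $(R_1+R_2)u^4-u^6$, if both are below $1$.

The first two are non-decreasing in $u$. The third has derivative $u^5\big(4(M_1+M_2)-6\big)$, which is non-negative by Claim 3. Thus $\Psi$ never increases as $u$ is lowered. At the end,

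$$|A^*|\,t^6\,\big(M_1(A^*)+M_2(A^*)-1\big)\le|O|.$$

In both cases of Claim 3, $\min\{M_1,M_2\}\le\frac32(M_1+M_2-1)$. Together with (2), this proves (1). ∎

### A.2 Several labels and the proof of Corollary 1

**Lemma 1.** *Let $X$ be the disjoint union of $V_1,\dots,V_K$ and $O$, with $s\le\eta$ on $V_k\times V_l$ for $k\ne l$. If $0\le\eta<t\le1$, then for every $A\in\mathcal P(t)$ there is a label $k$ with*

$$|A\setminus V_k|\le\tfrac92\,|A\cap O|/(t-\eta)^6.$$

*Proof.* Put $o=|A\cap O|$, $L=|A|-o$ and $H=\frac32o/(t-\eta)^6$. Note that $\tau\ge t-\eta$. Let $v=|A\cap V_k|$ be the largest class size in $A$.

If $v\ge L/3$, apply Theorem 4 to this class and the union of the others. It gives $o+\min\{v,L-v\}\le H$. Since $L-v\le2\min\{v,L-v\}$, we get $|A\setminus V_k|=o+L-v\le2H$.

If $v<L/3$, the classes can be divided into two groups with at least $L/3$ points each. Theorem 4 gives $o+L/3\le H$, and so $|A|\le3H$. ∎

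For Corollary 1, take any sets $S_k$ allowed in the definition of $\omega(\eta)$. Let $V_k$ consist of the points with planted label $k$ that lie in $S_k$, and let $O$ be the rest. Sum Lemma 1 over $\mathcal P(t)$, use $\mathbb E|O|=n\sum_k\lambda_k\gamma_k(S_k^c)$, and take the infimum. ∎

### A.3 Proof of Proposition 2

Take $\eta=0$. Fix a rational $\theta\in(0,1)$, and put $\alpha=\theta(2-\theta)$ and $q=(\alpha+\theta)/2$. Then $\theta<q<\alpha<1$.

A *block of generation $0$* is a set of points of $O$, of a fixed size. A block of generation $j+1$ is the union of two *halves* $G_1\cup P_1$ and $G_2\cup P_2$. Here $G_1,G_2$ are blocks of generation $j$, and each $P_i\subseteq V_i$ is a *piece* of size $(1/\theta-1)|G_i|$. The data set is one block of generation $J$, scaled so that all sizes are integers.

We choose similarities for which the following schedule is a valid run. Pieces and blocks of generation $0$ have internal similarity $1$ and form first. Then come two stages for each $j=0,\dots,J-1$. In the first, the halves of generation $j+1$ form at level $q^j$. In the second, the blocks of generation $j+1$ form at level $\alpha q^j$.

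Consider two disjoint sets, each a piece or a block of generation $j$, that are not two pieces with opposite labels. We claim that there is a *$j$-matrix* of similarities between them, meaning that:

- its entries lie in $[0,1]$ and vanish on pairs with opposite labels;
- its mean is $q^j$;
- at the start of each of the first $2j$ stages, its mean between any two current clusters is at most the level of that stage.

For $j=0$, and for two pieces with the same label, use the constant $q^j$. To pass from $j$ to $j+1$, place $j$-matrices between the constituents of the two sets, with zeros between opposite pieces. Then rescale as follows.

*A block and a piece.* The half with the label of the piece has mean $q^j$ with it. Multiply these entries by $\alpha$. The other half has mean $\theta q^j$. The overall mean is now $q^{j+1}$.

*Two blocks.* Halves with opposite labels have mean $(1-(1-\theta)^2)q^j=\alpha q^j$. Halves with the same label have mean $q^j$, and we multiply these entries by $\alpha$. Finally multiply all entries by $q/\alpha$.

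Scaling down preserves the earlier upper bounds, so the claim follows.

Now define $s$ inside each block of generation $j+1$ by placing $j$-matrices between its four constituents, with zeros between $P_1$ and $P_2$. At the start of each stage, all pairs of clusters have mean at most the level of the stage, and the scheduled pairs attain it. Merges within the stage preserve this upper bound, so the run is valid.

The final block $A$ belongs to $\mathcal P(q^J)$, with $|O|=\theta^J|A|$ and $|V_1|=|V_2|$. Hence $\theta^J\ge cq^{pJ}/2$ for all $J$, which gives $p\ge\log\theta/\log q$. Since $q=\theta(3-\theta)/2$, this ratio tends to $2$ as $\theta\to1$. ∎

## B Impossibility for the other algorithms (Proof of Theorem 1)

We may assume that $\varepsilon\le1/10$. Let $d_r=(2-2e^{-r^2/\zeta})^{1/2}$ be the feature distance between points at distance $r$. It is strictly increasing in $r$. All examples are atomic, and we work on the event that the empirical weights are within $o(1)$ of the true ones. In each example, distances within cores are smaller than distances between cores, so we can choose $\varphi>\eta$ independently of $\varepsilon$. The mass outside the cores is assigned to the first component.

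**k-means.** Let $\gamma_1$ be uniform on $\{0,1\}$, let $\gamma_2=\delta_3$, and let $\lambda_2=\lambda<d_1^2/16\le1/8$. A partition with error below $1/8$ has a cluster with at least $n/4$ copies of each of $0$ and $1$. Its cost is at least $nd_1^2/8$. The partition $\{0\},\{1,3\}$ costs at most $(2\lambda+o(1))n$, which is less.

**k-center and farthest-first k-means.** Take cores $\{0\}$ and $\{1\}$ of mass $(1-\varepsilon)/2$ each, and put mass $\varepsilon$ at $10$. The partition $\{0,1\},\{10\}$ has radius $(1/2+o(1))d_1$. Every other partition puts $10$ together with another location and has radius at least $d_9/2$. So k-center merges the cores. Farthest-first seeding picks $10$ and one of $0,1$, and gives the same partition. It is a fixed point of the k-means iteration because $d_1<d_9$.

**Single linkage.** Take cores $\{-3,-2\}$ and $\{2,3\}$, with mass $(1-\varepsilon)/4$ at each point. Spread mass $\varepsilon$ evenly over $\{-\frac32,-1,\dots,1,\frac32\}$. All merges at distance $1/2$ precede those at distance $1$. Hence every node containing copies of both $-3$ and $-2$ contains all copies of $2$.

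**Complete linkage.** Take cores $\{0,2\}$ and $\{5\}$, with mass $(1-\varepsilon)/3$ at each point, and put mass $\varepsilon$ at $-\frac32$. After identical points have merged, $-\frac32$ joins $0$. Then $2$ joins $5$, since $3<\frac72$. Only the root contains copies of both $0$ and $2$.

In the last two examples, every node misses all copies of a point of the first core or contains all copies of a point of the second. This proves the final assertion. ∎

## C Sufficient conditions for recovery (Proofs of Theorem 2 and Proposition 1)

### C.1 Deterministic recovery

**Proposition 3.** *Let $0\le s\le1$ with $s(x,x)=1$, and let $V_1,\dots,V_K,O$ be as in Lemma 1. Suppose that $\operatorname{ind}(V_k)\ge\varphi>\eta\ge0$ for all $k$. Put*

$$\Delta=\varphi-\eta,\qquad B=240|O|/\Delta^7,\qquad v=\min_k|V_k|.$$

*(a) If $v>2B$, there are disjoint nodes $A_k$ such that $Z=X\setminus\bigcup_k(A_k\cap V_k)$ has at most $B$ points.*

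*(b) If $B<b\le v/2$ and $B<\Delta v/2$, then AVG labels all of $\bigcup_kV_k$ correctly.*

*Proof.* (a) Let $t=\eta+6\Delta/7$. Label the clusters of $\mathcal P(t)$ according to Lemma 1, and let $U_k$ be the union of those with label $k$. The set $W=\bigcup_k(U_k\setminus V_k)$ has size at most

$$E=\tfrac92(7/6)^6|O|/\Delta^6\le\Delta B/21.$$

Each $U_k\triangle V_k$ is contained in $W$, and each point lies in at most two of these sets. Their sizes $E_k$ therefore satisfy $E_k\le E$ and $\sum_kE_k\le2E$.

Split $U_k$ into two non-empty unions of clusters $F$ and $G$, with $|F|\le|G|$. Put $S=F\cap V_k$. Indivisibility gives

$$w(S,V_k\setminus S)\ge\varphi\,|F\cap V_k|\,|G\cap V_k|\ge\varphi|F||G|-|G|\,|U_k\setminus V_k|.$$

Distinct clusters of $\mathcal P(t)$ have similarity below $t$. Since $0\le s\le1$,

$$w(S,V_k\setminus S)\le t|F||G|+|F|\,|V_k\setminus U_k|.$$

Comparing the two bounds shows that every such split has

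$$|F|\le7E_k/\Delta\le B/3.\tag{3}$$

We have $|U_k|\ge v-E>B$. If all clusters in $U_k$ were smaller than $|U_k|/3$, there would be a split with both sides of size at least $|U_k|/3$, contrary to (3). So some cluster $A_k\subseteq U_k$ has more than $B/3$ points. Applying (3) to $A_k$ and its complement in $U_k$ gives $|U_k\setminus A_k|\le7E_k/\Delta$. Hence $|Z|\le E+14E/\Delta\le B$.

(b) Each $A_k$ has at least $v-B\ge b$ points, and fewer than $b$ points lie outside $\bigcup_kA_k$. From $\mathcal P(t)$ onwards, a cluster therefore has size at least $b$ exactly when it contains some $A_k$. After relabeling, step 2 returns disjoint sets $\hat A_k\supseteq A_k$, and thus $\hat A_k\triangle V_k\subseteq Z$.

The uniform distributions on two non-empty finite sets $A$ and $V$ have total variation distance

$$1-\frac{|A\cap V|}{\max\{|A|,|V|\}}\le\frac{|A\triangle V|}{|V|}.\tag{4}$$

So the means of $s(x,\cdot)$ over $\hat A_l$ and over $V_l$ differ by at most $B/v<\Delta/2$. For $x\in V_k$, the mean over $V_k$ is at least $\varphi$, and the mean over any other $V_l$ is at most $\eta$. Step 3 therefore gives $x$ the label $k$. ∎

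### C.2 Sampling preserves indivisibility

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $V$ consists of $m$ independent draws from $\gamma$, then with probability at least $1-\delta$,*

$$\operatorname{ind}(V)\ge\operatorname{ind}(\gamma)-C_0\big(\log(2/\delta)/m\big)^{1/4}.$$

*Proof.* Write $\varphi=\operatorname{ind}(\gamma)$ and $\mu=\mu_\gamma$. Let $\gamma_m$ be the empirical measure and $\mu_m$ its embedding. Extend the feature map to $\tilde\Phi=(\Phi,1)$, which has norm $\sqrt2$, and put

$$\kappa=\sup_{\|v\|\le1}\Big|\int\langle v,\tilde\Phi\rangle_+\,d(\gamma_m-\gamma)\Big|.$$

Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give $\mathbb E\kappa\le4\sqrt{2/m}$. By the bounded differences inequality, $\kappa\le4\sqrt{2/m}+\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$. Writing a linear function as a difference of two positive parts also gives $\|\mu_m-\mu\|\le2\kappa$.

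Let $\mathcal Z$ be the closure of the convex set $\{\int h\tilde\Phi\,d\gamma:0\le h\le1\}$. Its support function is $v\mapsto\int\langle v,\tilde\Phi\rangle_+d\gamma$. Applying Definition 3.1 to $\gamma=h\gamma+(1-h)\gamma$ shows that

$$Q(z,p):=\langle z,\mu-z\rangle-\varphi\,p(1-p)\ge0\qquad\text{for all }(z,p)\in\mathcal Z.$$

Taking $h=\alpha\mathbf 1_T$ for a Borel set $T$ and letting $\alpha\to0$ shows that $\langle\Phi(y),\mu\rangle\ge\varphi$ for $\gamma$-almost all $y$. Almost surely, this holds for all $y\in V$.

Let $S\subset V$ have size $pm$ with $0<p\le1/2$, and put $z=m^{-1}\sum_{y\in S}\Phi(y)$. Then

$$p(1-p)\,s(S,V\setminus S)=\langle z,\mu_m-z\rangle.$$

Comparing support functions shows that $(z,p)$ is within distance $\kappa$ of $\mathcal Z$. The function $Q$ is $4$-Lipschitz on $\{\|z\|\le1,\ 0\le p\le1\}$. Hence $\langle z,\mu_m-z\rangle\ge\varphi p(1-p)-6\kappa$, and

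$$s(S,V\setminus S)\ge\varphi-12\kappa/p.$$

Since $g\ge0$ and $\|z\|\le p$, we also have

$$s(S,V\setminus S)\ge\langle z/p,\mu_m-z\rangle\ge\varphi-2\kappa-p.$$

For every $p$, one of these two bounds is at least $\varphi-2\kappa-\sqrt{12\kappa}$. As $\kappa\le\sqrt2$, the lemma follows. ∎

### C.3 Proof of Theorem 2

Take $c$ small enough. By Chernoff bounds, with probability at least $1-e^{-an/3}-Ke^{-\lambda n/8}\ge1-\delta/3$, at most $2an$ sample points lie outside $\bigcup_kV_k$, and every $|V_k|$ is at least $\lambda n/2$.

Given the indices of its points, $V_k$ is an independent sample from $\gamma_k(\cdot\mid S_k)$. Apply Lemma 2 with failure probability $\delta/(3K)$. Outside a further event of probability $\delta/3$,

$$\operatorname{ind}(V_k)\ge\varphi-C_0(2c\Delta^8/3)^{1/4}\ge\varphi-\Delta/2\qquad\text{for all }k.$$

These events do not involve the adversary. Let $O$ be the set of the $N\le3an$ remaining points, and use Proposition 3 with margin $\Delta/2$. For small $c$,

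$$B=240\cdot2^7N/\Delta^7\le92160\,c\,\lambda\Delta n<\lambda\Delta n/8.$$

Thus $B<b\le v/2$ and $B<(\Delta/2)v/2$, and both parts of the proposition apply. ∎

### C.4 Proof of Proposition 1

Let $S_k$ be the closed $r$-neighborhood of $\operatorname{supp}\nu_k$. Then $\gamma_k(S_k^c)\le\varepsilon$, and between cores $g_\zeta\le\eta:=e^{-(D-2r)^2/\zeta}$.

Fix $k$, and put $\gamma=\gamma_k(\cdot\mid S_k)$ and $\alpha=(D-4r)/8$. Choose a finite $\alpha$-net $\{y_i\}$ in $\operatorname{supp}\nu_k$. The closed balls $B_i=B(y_i,r+\alpha)$ cover $S_k$. They satisfy $\gamma(B_i)\ge\frac12\nu_k(B(y_i,\alpha))\ge c_0$, where $c_0\in(0,1)$ depends only on $\nu_1,\dots,\nu_K$ and $\alpha$.

Call $i$ and $j$ adjacent if $\|y_i-y_j\|\le2\alpha$. This graph is connected because the support is. Points in equal or adjacent balls are at distance at most $2r+4\alpha=D/2$, so their kernel value is at least $G=e^{-D^2/(4\zeta)}$.

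Given $\gamma=p\gamma'+(1-p)\gamma''$, put $h=p\,d\gamma'/d\gamma\in[0,1]$. Then

$$I:=p(1-p)\langle\mu_{\gamma'},\mu_{\gamma''}\rangle=\iint h(x)(1-h(y))\,g_\zeta(x,y)\,d\gamma(x)\,d\gamma(y).$$

Call $B_i$ *high* if the $\gamma$-mean of $h$ on it is at least $1/2$, and *low* otherwise. If both kinds occur, a high ball is adjacent to a low ball, and $I\ge c_0^2G/4$. If all balls are low, integrating $y$ over a ball containing $x$ gives $I\ge pc_0G/2$. If all are high, then likewise $I\ge(1-p)c_0G/2$.

In every case $I\ge p(1-p)\varphi$ with $\varphi=c_0^2G/2$. Since $D/2<D-2r$, we have $\varphi>\eta$ for all small $\zeta$. ∎

## D Necessary conditions (Proof of Theorem 3)

Consider the following mixture on a line, with $\alpha\le1/3$:

$$\Gamma=\tfrac{1-\alpha}2\,\delta_0+\alpha\,\delta_r+\tfrac{1-\alpha}2\,\delta_{2r}.$$

Assign $0$ to the first component and $2r$ to the second. The middle atom can go to either, which gives two mixing measures with the same mixture. Their planted partitions are at expected distance $\alpha-o(1)$ in the error metric. By the triangle inequality, every algorithm has expected error at least $\alpha/2-o(1)$ for one of them.

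For (a), take $\alpha=1/3$, choose $r$ with $g(0,r)=\varphi$, and let the cores be the supports. Then $g\ge\varphi$ within cores and $g\le\varphi\le\eta$ between them.

For (b), take $\alpha=\varepsilon$, choose $r$ with $g(0,2r)\le\eta$, and let the cores be $\{0\}$ and $\{2r\}$. ∎

## E Estimation (Proof of Corollary 2)

By Theorem 2, each output cluster differs from its planted cluster in at most $(\varepsilon+o_P(1))n$ points. This gives the bound on the weights.

By (4), the empirical measures of these two clusters have total variation distance at most $\varepsilon/\lambda_k+o_P(1)$. Their distance in $\rho$ is at most $\sqrt2$ times as large, because the features have diameter at most $\sqrt2$. The empirical embedding of the planted cluster converges to $\mu_{\gamma_k}$. Smoothing with bandwidth $\beta_n\to0$ moves each feature by $o(1)$, uniformly in the point. This gives the bound on $\rho$.

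Finally, the cores are disjoint because $g(x,x)=1>\eta$. The classifier that predicts $k$ on $S_k$ has risk at most $\varepsilon$, so the Bayes classifier does too. The last claim follows from the law of large numbers and the triangle inequality. ∎
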